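\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}

\title{A Short Proof of Yang's Theorem on Multi-dimensional\\
Singular Control with Smooth Free Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang solved a two-sided singular control problem for one coordinate of a
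non-degenerate diffusion in $\R^n$, with coefficients independent of that
coordinate, by integrating the value of a Dynkin game. We give a short proof of
his theorem. We keep his bounded unit costs, the sign conditions implied by his
monotonicity assumptions, and his hypothesis that the two free boundaries are
smooth. The integrated value solves the Hamilton--Jacobi--Bellman equation. It
is a lower bound for the cost of every admissible policy on a bounded strip, with
equality exactly when the policy is the reflection at the free boundaries. The
proof uses textbook linear elliptic theory, Schauder's fixed point theorem and
It\^o's formula. It needs no Dirichlet form, cone condition, convexity or
separate smooth fit argument. The solution is $C^2$ if $n\le2$ or if the running
payoff of the game is locally H\"older continuous. An example shows that for
$n\ge3$ continuity of this payoff is not enough.
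\end{abstract}

\section{Introduction and Problem Formulation}

In a two-sided singular control problem, the derivative of the value function in
the controlled direction is expected to be the value of a Dynkin game. In one
dimension this was worked out by Taksar \cite{Taksar} and by Fukushima and
Taksar \cite{FT}. Yang \cite{Yang} carried the method to a multi-dimensional
diffusion with one controlled coordinate and state-dependent unit costs. His main
result \cite[Theorems 4.1 and 4.4]{Yang} assumes that the free boundaries of the
game are smooth. It says that the integrated value of the game is a classical
solution of the Hamilton--Jacobi--Bellman (HJB) equation, and that it is the cost
of the reflecting policy and of no other. The proof obtains the game from the
theory of Dirichlet forms, and the shape of the stopping regions from
connectedness arguments and two cone conditions. Smooth fit is then derived from
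exit distributions of small balls, and the reflected process from a theorem on
oblique reflection.

For convex problems the connection with games was developed by Karatzas and Wang
\cite{KW}, Boetius \cite{Boetius}, Federico and Pham \cite{FP}, and Dianetti and
Ferrari \cite{DF}. Chen and Qian \cite{CQ} recently proved $C^2$ regularity of
concave viscosity solutions under constant gradient bounds, by a bootstrap
through $C^1$, $C^{1,1}$ and an auxiliary obstacle problem. Calvia, Cannerozzi
and Ferrari \cite{CCF} treat an ergodic problem with uncontrolled factors and
constant unit costs, and Ha, Jeon and Oh \cite{HJO} treat a degenerate
two-dimensional model. Yang's problem need not be convex, and we know of no proof
of his theorem other than the original one.

Our proof has three steps. One penalized equation produces the value $V$ of the
game in $W^{2,p}_{\rm loc}\subset C^1$, so smooth fit needs no argument. Next we
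subtract the lower obstacle from $V$ and integrate from $-\infty$, instead of
integrating $V$ from the free boundary. The generator commutes with this integral,
and the HJB equation follows with no boundary terms in the derivatives of $V$.
Finally, It\^o's formula gives optimality and uniqueness.

The tools are not new. Bounded penalization is due to Lewy and Stampacchia
\cite{LS}, see also \cite[Chapter IV]{KS}, and Sobolev solutions of Dynkin games
go back to Friedman \cite{Friedman} and Bensoussan and Friedman \cite{BF}.
Regularity is transferred from an obstacle problem by integration in
\cite{SS,DY,CQ}, and stopping values are integrated over a half-line in
\cite{BK}. Verification by mollification is as in \cite[Chapter VIII]{FS} and
\cite{CCF}, and the decomposition of the excess cost into nonnegative terms is
that of \cite{FT,Yang}. Our contribution is to reduce the whole theorem to these
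tools, and to show that several of its hypotheses can be dropped. No result of
\cite{Yang}, and no theorem on obstacle problems or games, is used.

We now formulate the problem. Write $x=(z,y)\in\R^{n-1}\times\R$ and
$\e=(0,\dots,0,1)$, and fix $\alpha>0$. Let $\mu(z)\in\R^n$ and
$\sigma(z)\in\R^{n\times m}$ be Lipschitz functions of $z$ alone, with
$\sigma\sigma^T$ positive definite at every point. Put
\[
\cL=\mu\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2).
\]
A \emph{policy} $\cS$ consists of a filtered probability space with the usual
conditions, an $m$-dimensional Brownian motion $B$ on it, and adapted, right
continuous, nondecreasing processes $A^{(1)},A^{(2)}$. These vanish at time $0-$
and form the minimal decomposition of their difference. The state $X=(Z,Y)$
solves
\begin{equation}\label{state}
dX_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dB_t+\e\,(dA^{(1)}_t-dA^{(2)}_t),\qquad X_{0-}=x.
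\end{equation}
For a continuous function $\phi$ let
\begin{align*}
I^0_T(\phi)&=\int_0^Te^{-\alpha t}\phi(X_t)\,dt,\\
I^1_T(\phi)&=\int_0^Te^{-\alpha t}\phi(X_t)\,dA^{(1),c}_t
+\sum_{0\le t\le T}e^{-\alpha t}\int_0^{\Delta A^{(1)}_t}\phi(X_{t-}+s\e)\,ds,
\end{align*}
where $c$ marks the continuous part. Define $I^2_T$ like $I^1_T$, with $A^{(2)}$
and $X_{t-}-s\e$. Given a holding cost $h$ and unit costs $f_1,f_2>0$, the problem
is to minimize
\begin{equation}\label{cost}
k_\cS(x)=\E_x\big[I^0_\infty(h)+I^1_\infty(f_1)+I^2_\infty(f_2)\big]
\end{equation}
over the admissible policies, which keep $Y$ bounded and are defined in
Section~\ref{sec:control}.

Section~\ref{sec:vi} solves a variational inequality, and Section~\ref{sec:game}
identifies its solution with the value of the game. Section~\ref{sec:control}
proves Yang's theorem, in Theorem~\ref{thm:hjb}, Theorem~\ref{thm:ver} and
Corollary~\ref{cor:yang}. One of his assertions has to be amended: for $n\ge3$,
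continuity of the second derivatives in $z$ requires more than a continuous
running payoff. The optimality statement needs no such amendment. The appendix,
which is not used in the proof, gives the counterexample and two other
corrections. Statements of \cite{Yang} are numbered as in the arXiv version.

\section{Elliptic Estimates and a Variational Inequality Problem}\label{sec:vi}

Fix $p\in(n,\infty)$ and put $\cW=W^{2,p}_{\rm loc}(\R^n)\subset C^1(\R^n)$. On
bounded sets $\cL$ is uniformly elliptic with Lipschitz coefficients, so the
following facts from \cite{GT} apply.

\begin{itemize}
\item[(L1)] For a ball $D$ and $q\in L^p(D)$, the problem $(\alpha-\cL)w=q$ in
$D$, $w=0$ on $\partial D$, has a unique solution in $W^{2,p}(D)$, and
$\|w\|_{W^{2,p}(D)}\le c\|q\|_{L^p(D)}$ (Theorem 9.15 and Lemma 9.17).
\item[(L2)] Let $D$ be bounded and open, and
$w\in W^{2,p}_{\rm loc}(D)\cap C(\bar D)$. If $(\alpha-\cL)w\le0$ a.e.\ in $D$ and
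$w\le0$ on $\partial D$, then $w\le0$ in $D$ (Theorem 9.1).
\item[(L3)] For balls $D'\Subset D$ and $w\in W^{2,p}(D)$ we have
$\|w\|_{W^{2,p}(D')}\le c\big(\|w\|_{L^p(D)}+\|(\alpha-\cL)w\|_{L^p(D)}\big)$
(Theorem 9.11).
\item[(L4)] If $w\in\cW$ and $(\alpha-\cL)w$ is locally H\"older continuous in an
open set, then $w$ is $C^2$ there (Theorem 9.19).
\end{itemize}

We use It\^o's formula in two forms. Terms discounted by $e^{-\alpha\tau}$ are
zero when $\tau=\infty$.

\begin{lemma}\label{lem:ito}
Let $w\in\cW$.
\begin{enumerate}
\item[(i)] Let $X$ be uncontrolled, and let $q$ be continuous with
$\E_xI^0_\infty(|q|)<\infty$. Suppose that, on an open set $D$, $w$ is bounded and
$(\alpha-\cL)w\le q$ a.e. Then for every stopping time
$\tau\le\tau_D:=\inf\{t\ge0:X_t\notin D\}$,
\[
w(x)\le\E_x\big[I^0_\tau(q)+e^{-\alpha\tau}w(X_\tau)\big].
\]
\item[(ii)] If $\cL w$ has a continuous version, then with this version and under
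any policy,
\[
e^{-\alpha T}w(X_T)=w(x)-I^0_T((\alpha-\cL)w)+I^1_T(w_y)-I^2_T(w_y)
+\int_0^Te^{-\alpha t}\nabla w(X_t)\cdot\sigma(Z_t)\,dB_t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_\varepsilon=w*\eta_\varepsilon$ be a standard mollification, so that
$w_\varepsilon\to w$ in $C^1_{\rm loc}$. Since the coefficients are locally
Lipschitz, H\"older's inequality gives, on compact sets,
\[
|\cL w_\varepsilon-(\cL w)*\eta_\varepsilon|
\le c\,\varepsilon\,(|\nabla w|+|D^2w|)*\eta_\varepsilon
\le c'\varepsilon^{1-n/p}\to0.
\]
In case (ii) it follows that $\cL w_\varepsilon\to\cL w$ locally uniformly, and
we pass to the limit in It\^o's formula for $w_\varepsilon$. In case (i), take
open sets $D_j\Subset D$ increasing to $D$. Then
$(\alpha-\cL)w_\varepsilon\le q+o(1)$ uniformly on $D_j$, so It\^o's formula gives
the claim for $\tau\wedge\tau_{D_j}\wedge j$. Let $j\to\infty$ by dominated
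convergence.
\end{proof}

\begin{assumption}\label{as:data}
The functions $f_1,f_2$ are $C^3$ and $0<f_1,f_2<M$ for a constant $M$. The
function $H:\R^n\to\R$ is continuous.
\end{assumption}

Throughout we write
\[
g_1=H+(\alpha-\cL)f_1,\qquad g_2=H-(\alpha-\cL)f_2.
\]

\begin{proposition}\label{prop:vi}
Under Assumption~\ref{as:data} there is $V\in\cW$ with $-f_1\le V\le f_2$ and
\begin{equation}\label{vi}
(\alpha-\cL)V\le H\ \text{ a.e.\ on }\{V>-f_1\},\qquad
(\alpha-\cL)V\ge H\ \text{ a.e.\ on }\{V<f_2\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G=|g_1|+|g_2|$. Let $\psi(x,v)$ equal $-1$ for $v\le-f_1(x)$, equal $1$ for
$v\ge f_2(x)$, and be affine in $v$ in between. On the ball $D_k=\{|x|<k\}$
consider
\begin{equation}\label{pen}
(\alpha-\cL)v_k=H-G\,\psi(\cdot,v_k)^{2k+1},\qquad v_k=0\ \text{ on }\partial D_k.
\end{equation}
The right side is bounded by $|H|+G$, whatever $v_k$ is. Inserting a given function
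on the right and solving by (L1) therefore defines a continuous map of
$C(\bar D_k)$ into a compact subset of itself. Schauder's fixed point theorem
gives a solution $v_k\in W^{2,p}(D_k)$.

On $\{v_k>f_2\}$ we have $(\alpha-\cL)(v_k-f_2)=g_2-G\le0$, and on $\{v_k<-f_1\}$
we have $(\alpha-\cL)(v_k+f_1)=g_1+G\ge0$. Both sets stay away from
$\partial D_k$, so both are empty by (L2). By (L3) a subsequence of $(v_k)$
converges, locally uniformly and weakly in $W^{2,p}$ on every ball, to some
$V\in\cW$ with $-f_1\le V\le f_2$.

On a compact subset of $\{V>-f_1\}$ we have $\psi(\cdot,v_k)\ge-\lambda$ for some
$\lambda\in(0,1)$ and all large $k$ in the subsequence. There
$(\alpha-\cL)v_k\le H+\lambda^{2k+1}G$, and the weak limit is the first inequality
in \eqref{vi}. The second is symmetric.
\end{proof}

\section{The Dynkin Game and Its Value Function}\label{sec:game}

In this section $X$ is uncontrolled. A minimizer chooses a stopping time $\tau$, a
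maximizer chooses a stopping time $\theta$, and the payoff is
\[
J_x(\tau,\theta)=\E_x\Big[I^0_{\tau\wedge\theta}(H)+e^{-\alpha(\tau\wedge\theta)}
\big(f_2(X_\tau)1_{\{\tau<\theta\}}-f_1(X_\theta)1_{\{\theta\le\tau\}}\big)\Big].
\]

\begin{assumption}\label{as:sign}
The payoff converges absolutely, that is, $\E_xI^0_\infty(|H|)<\infty$ for all
$x$. There are bounded functions $a<b$ on $\R^{n-1}$ such that $g_1(z,y)$ has the
sign of $y-a(z)$ and $g_2(z,y)$ has the sign of $y-b(z)$.
\end{assumption}

For $V$ as in Proposition~\ref{prop:vi} put
\[
E_1=\{V=-f_1\},\qquad E_2=\{V=f_2\},\qquad E=\{-f_1<V<f_2\}.
\]
The sets $E_1,E_2$ are closed and disjoint. Let $\hat\theta,\hat\tau$ be their
respective entry times.

\begin{proposition}\label{prop:game}
Under Assumptions~\ref{as:data} and \ref{as:sign},
$J_x(\hat\tau,\theta)\le V(x)\le J_x(\tau,\hat\theta)$ for all $x,\tau,\theta$.
Hence $V$ is unique and is the value of the game, and $(\hat\tau,\hat\theta)$ is a
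saddle point.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:ito}(i) to $V$ and $H$ on $\R^n\setminus E_1$, at time
$\tau\wedge\hat\theta$. Since $V\le f_2$ everywhere and $V=-f_1$ on $E_1$, we get
$V(x)\le J_x(\tau,\hat\theta)$. For the other inequality use $-V$ and $-H$ on
$\R^n\setminus E_2$.
\end{proof}

\subsection{The Stopping Regions}

The free boundaries are the top of $E_1$ and the bottom of $E_2$:
\[
\ta(z)=\sup\{y:(z,y)\in E_1\},\qquad \tb(z)=\inf\{y:(z,y)\in E_2\}.
\]

\begin{assumption}\label{as:smooth}
The functions $\ta$ and $\tb$ are real valued and $C^2$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:smooth} is the smoothness hypothesis of
\cite[Theorems 4.1 and 4.4]{Yang}. Assumption~\ref{as:data} and the sign conditions
follow at once from \cite[Assumption 3.1]{Yang}, and convergence of the payoff is
implicit in the definition of the game. We do not use Yang's symmetrizing measure,
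his separability condition, his Assumption 3.2, or his cone conditions
(Assumptions 3.3 and 3.4).
\end{remark}

\begin{proposition}\label{prop:regions}
Under Assumptions~\ref{as:data} and \ref{as:sign}, $\ta\le a<b\le\tb$. If
Assumption~\ref{as:smooth} also holds, then $E_1=\{y\le\ta(z)\}$ and
$E_2=\{y\ge\tb(z)\}$.
\end{proposition}

\begin{proof}
Put $u=V+f_1$, so that $0\le u\le2M$ and $E_1=\{u=0\}$. By \eqref{vi},
$(\alpha-\cL)u\ge g_1$ a.e.\ off $E_2$ and $(\alpha-\cL)u\le g_1$ a.e.\ off $E_1$.

Suppose $x\in E_1$ and $g_1(x)>0$. Take a ball $D$ about $x$ which misses $E_2$
and on which $g_1\ge\delta>0$. Lemma~\ref{lem:ito}(i) for $-u$ gives
$u(x)\ge\E_xI^0_{\tau_D}(\delta)>0$, a contradiction. Thus $\ta\le a$.

Now let $D=\{y<\ta(z)\}\setminus E_1$, an open set. The closed set $E_1$ contains
the graph of $\ta$, so $u=0$ on $\partial D$. In $D$ we have
$(\alpha-\cL)u\le g_1\le0$. Lemma~\ref{lem:ito}(i) gives $u\le0$ in $D$, so $D$ is
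empty. For $E_2$ argue in the same way with $f_2-V$ and $-g_2$.
\end{proof}

\subsection{Regularity of the Value Function}

\begin{theorem}\label{thm:V}
Under Assumptions~\ref{as:data}--\ref{as:smooth}, $V\in C^1(\R^n)$, with
$\nabla V=-\nabla f_1$ on $E_1$ and $\nabla V=\nabla f_2$ on $E_2$. Moreover
\begin{equation}\label{LV}
(\alpha-\cL)V=H-g_11_{\{y<\ta(z)\}}-g_21_{\{y>\tb(z)\}}\quad\text{a.e.}
\end{equation}
\end{theorem}

\begin{proof}
The functions $V+f_1$ and $f_2-V$ belong to $\cW\subset C^1$ and are minimal on
$E_1$ and $E_2$ respectively, so their gradients vanish there. Equation \eqref{LV}
holds in $E$ by \eqref{vi}, and in the interiors of $E_1,E_2$ by the definition of
$g_1,g_2$. The two graphs are null sets.
\end{proof}

\section{The Singular Control Problem}\label{sec:control}

As in \cite{Yang}, define
\[
W(z,y)=\int_{\ta(z)}^yV(z,s)\,ds,\qquad
h(z,y)=\int_{\ta(z)}^yH(z,s)\,ds+C(z),
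\]
where $C(z)=\lim_{y\downarrow\ta(z)}(\alpha-\cL)W(z,y)$. The existence of this
limit is part of the next theorem.

\begin{theorem}\label{thm:hjb}
Let Assumptions~\ref{as:data}--\ref{as:smooth} hold. Then $W\in\cW$, $W_y\in C^1$,
and $\cL W$ has a continuous version, so $C$ and $h$ are well defined and
continuous. We have
\[
\begin{array}{lll}
(\alpha-\cL)W=h,\quad&-f_1<W_y<f_2\quad&\text{if }\ta(z)<y<\tb(z),\\[2pt]
(\alpha-\cL)W<h,&W_y=-f_1&\text{if }y<\ta(z),\\[2pt]
(\alpha-\cL)W<h,&W_y=f_2&\text{if }y>\tb(z).
\end{array}
\]
On the graph of $\ta$, $W_y=-f_1$ and $\nabla W_y=-\nabla f_1$. On the graph of
$\tb$, $W_y=f_2$ and $\nabla W_y=\nabla f_2$. If $n\le2$, or if $H$ is locally
H\"older continuous, then $W\in C^2(\R^n)$.
\end{theorem}

The proof rests on one computation. Since $u=V+f_1$ vanishes below $\ta$, we can
write
\[
W=U-F,\qquad U(z,y)=\int_{-\infty}^yu(z,s)\,ds,\qquad
F(z,y)=\int_{\ta(z)}^yf_1(z,s)\,ds.
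\]
The moving limit now occurs only in $F$, which is plainly $C^2$. Put
\[
\rho(z,y)=-\int_{y\wedge\ta(z)}^{\ta(z)}g_1(z,s)\,ds
+\int_{\tb(z)}^{y\vee\tb(z)}g_2(z,s)\,ds.
\]
This function is continuous and vanishes on $\bar E=\{\ta(z)\le y\le\tb(z)\}$. It
is positive elsewhere, because $\ta\le a$ and $\tb\ge b$.

\begin{lemma}\label{lem:U}
Under Assumptions~\ref{as:data}--\ref{as:smooth}, $U\in\cW$ and
\begin{equation}\label{LU}
(\alpha-\cL)U(z,y)=\int_{\ta(z)}^yg_1(z,s)\,ds-\rho(z,y)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
On any bounded set, $U(x)=\int_0^\ell u(x-s\e)\,ds$ for a large constant $\ell$.
By Fubini's theorem $U\in\cW$, and its weak derivatives may be taken under the
integral. So may $\cL$, since its coefficients do not depend on $y$. By \eqref{LV},
$(\alpha-\cL)u$ equals $0$ below $\ta$, $g_1$ between the graphs, and $g_1-g_2$
above $\tb$. Integration gives \eqref{LU}.
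\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hjb}]
For fixed $t$, apply $\alpha-\cL$ to the identity
$F(x+t\e)-F(x)=\int_0^tf_1(x+s\e)\,ds$. Evaluating at $x=(z,\ta(z))$ and
$t=y-\ta(z)$ gives
\[
(\alpha-\cL)F(z,y)=\int_{\ta(z)}^y(g_1-H)(z,s)\,ds-(\cL F)(z,\ta(z)).
\]
Subtract this from \eqref{LU}. We find that $\cL W$ has a continuous version, that
$C(z)=(\cL F)(z,\ta(z))$, and that
\begin{equation}\label{LW}
(\alpha-\cL)W=h-\rho.
\end{equation}
This proves the assertions on $(\alpha-\cL)W$. Those on $W_y=V$ are
Proposition~\ref{prop:regions} and Theorem~\ref{thm:V}.

If $H$ is locally H\"older continuous, so is the right side of \eqref{LU}. Then
$U\in C^2$ by (L4), and hence $W\in C^2$. If $n=1$, then $W'=V\in C^1$. If $n=2$,
the only second derivative of $W$ not contained in $\nabla V$ is $W_{zz}$. It is
continuous because \eqref{LW} can be solved for it.
\end{proof}

We turn to the policies. Call a policy \emph{confined} if there is a constant $K$
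such that almost surely $|Y_t|\le K$ for all $t\ge0$. Call it \emph{admissible} if
it is confined and
\begin{equation}\label{adm}
\E_x\int_{[0,\infty)}e^{-\alpha t}\,d(A^{(1)}_t+A^{(2)}_t)<\infty.
\end{equation}
Let $T_j=j\wedge\inf\{t:|Z_t|\ge j\}$. Then $T_j\uparrow\infty$, and under a
confined policy $X$ stays in a compact set up to time $T_j$. No growth condition
has been imposed on $h$, so for a confined policy we read \eqref{cost} as
\[
k_\cS(x)=\liminf_{j\to\infty}k_j,\qquad
k_j=\E_x\big[I^0_{T_j}(h)+I^1_{T_j}(f_1)+I^2_{T_j}(f_2)\big].
\]
By monotone convergence for the positive and negative parts, this agrees with
\eqref{cost} whenever the integrals there are defined in $[-\infty,\infty]$.

A policy is \emph{reflecting} if, almost surely, the following hold: $Y_0$ is the
point of $[\ta(z),\tb(z)]$ nearest to $y$; $X_t\in\bar E$ for all $t\ge0$; and for
$t>0$ the processes $A^{(1)},A^{(2)}$ are continuous and increase only when
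$Y_t=\ta(Z_t)$ and $Y_t=\tb(Z_t)$ respectively. The construction of such a policy
is a one-dimensional Skorokhod problem in a moving interval, see \cite{BKR}. We
recall the standard argument.

\begin{proposition}\label{prop:refl}
Under Assumptions~\ref{as:data}--\ref{as:smooth}, for given $x$ and $B$ there is
exactly one reflecting policy.
\end{proposition}

\begin{proof}
By \eqref{state}, $Y=y+N+A^{(1)}-A^{(2)}$, where $Z$ and $N$ are continuous and do
not depend on the control. After the initial jump, set
$A^{(1)}_t-A^{(1)}_0=\sup_{s\le t}(\ta(Z_s)-Y_0-N_s)^+$ until $Y$ meets $\tb(Z)$.
Then use the mirror formula for $A^{(2)}$ until $Y$ meets $\ta(Z)$, and so on. Each
completed stage after the first ends with an uncontrolled passage from one
boundary to the other. Since $N$, $\ta(Z)$, $\tb(Z)$ are continuous and
$\ta<\tb$, only finitely many stages fit in a bounded time interval. This defines
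an adapted reflecting policy. For two reflecting policies, $Y_0=Y'_0$ and
$d(Y-Y')^2=2(Y-Y')\,d(Y-Y')\le0$. Hence $Y=Y'$, and the controls agree by
minimality.
\end{proof}

\begin{theorem}\label{thm:ver}
Let Assumptions~\ref{as:data}--\ref{as:smooth} hold, and let $x\in\R^n$.
\begin{enumerate}
\item Every admissible policy satisfies $W(x)\le k_\cS(x)$, and equality implies
that $\cS$ is reflecting.
\item If $\ta$ and $\tb$ are bounded, the same holds for every confined policy,
and the reflecting policy is confined and has cost $W(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the excess cost.} For a confined policy put
\[
R_T=I^0_T(\rho)+I^1_T(f_1+V)+I^2_T(f_2-V).
\]
All three integrands are nonnegative. Apply Lemma~\ref{lem:ito}(ii) to $W$ at
time $T_j$. The stochastic integral has mean zero, so \eqref{LW} gives
\begin{equation}\label{excess}
k_j=W(x)+\E_xR_{T_j}-\E_x\big[e^{-\alpha T_j}W(X_{T_j})\big].
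\end{equation}

We claim that $R_\infty=0$ a.s.\ if and only if the policy is reflecting. A
reflecting policy stays in $\bar E$, pushes up only in $E_1$, and pushes down only
in $E_2$, so $R_\infty=0$. Conversely, let $R_\infty=0$. From
$I^0_\infty(\rho)=0$ and right continuity, $X_t\in\bar E$ for all $t\ge0$. From
$I^1_\infty(f_1+V)=0$, the process $A^{(1),c}$ increases only on
$E_1\cap\bar E$, which is the graph of $\ta$. Also every upward jump runs inside
$E_1$, so that $Y_{t-}<Y_t=\ta(Z_t)$. Such a jump can occur only at $t=0$, because
$X_{t-}\in\bar E$ for $t>0$. The same reasoning applies to $A^{(2)}$, and the claim
follows.

\emph{Step 2: bounded free boundaries.} If $\ta$ and $\tb$ are bounded, the
reflecting policy is confined. Since $|W|\le M|y-\ta(z)|$, the last term of
\eqref{excess} tends to zero for every confined policy. Thus
$k_\cS(x)=W(x)+\E_xR_\infty$, which proves part 2.

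\emph{Step 3: the general case.} For part 1 it suffices, by Step 1, to show that an
admissible policy satisfies
\begin{equation}\label{trans}
\limsup_{j\to\infty}\E_x\big[e^{-\alpha T_j}W(X_{T_j})\big]\le0.
\end{equation}
Let $K$ bound $|Y|$ and $|a|$. Since $\ta\le K$ and $0\le U_y\le2M$,
\begin{equation}\label{Wbound}
W\le U+2MK\le U(\cdot-2K\e)+6MK\quad\text{on }\{|y|\le K\}.
\end{equation}
For $\ell>2K$ let $w=U(\cdot-2K\e)-U(\cdot-\ell\e)$. Then $0\le w\le2M\ell$ and
$|w_y|\le2M$. The right side of \eqref{LU} is nonincreasing in $y$ for
$y\le a(z)$, so $(\alpha-\cL)w\le0$ on $\{|y|\le K\}$. Apply
Lemma~\ref{lem:ito}(ii) to $w$ between $T_j$ and $T_i$, and let $i\to\infty$. This
gives
\[
\E_x\big[e^{-\alpha T_j}w(X_{T_j})\big]
\le2M\,\E_x\int_{(T_j,\infty)}e^{-\alpha t}\,d(A^{(1)}_t+A^{(2)}_t).
\]
As $\ell\uparrow\infty$ we have $w\uparrow U(\cdot-2K\e)$, so this function obeys
the same bound. The right side tends to zero as $j\to\infty$ by \eqref{adm}.
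Together with \eqref{Wbound} this proves \eqref{trans}.
\end{proof}

In \cite[Assumption 4.1]{Yang} a policy is given for all starting points at once.
It satisfies \eqref{adm} and keeps $X$ in a strip
$S=\{\beta(z)\le y\le\gamma(z)\}$ with continuous $\beta<\gamma$. The strip is
called compact there, which we take to mean that $\beta$ and $\gamma$ are bounded.
For $x\in S$ the convention is $X_0=x$, and any other $x$ is first moved vertically
to the nearest point of $S$. In this language we obtain \cite[Theorem 4.4]{Yang}.

\begin{corollary}\label{cor:yang}
Under Assumptions~\ref{as:data}--\ref{as:smooth}, every such policy satisfies
$W\le k_\cS$ on $\R^n$. Equality holds on all of $\R^n$ if and only if $S=\bar E$
and the policy is reflecting.
\end{corollary}

\begin{proof}
The inequality is part 1 of Theorem~\ref{thm:ver}. If equality holds everywhere,
the policy is reflecting for every $x$. Then the vertical projections onto $S$ and
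$\bar E$ coincide, so $S=\bar E$. Conversely, if $S=\bar E$ then $\ta,\tb$ are
bounded and part 2 applies.
\end{proof}

\section*{Concluding Remarks}

The passage from the game to the control problem comes down to \eqref{LU}, which
holds because $\cL$ commutes with vertical translations. The proofs of
Proposition~\ref{prop:regions} and of \eqref{LU} use only the continuity of the
free boundaries. Second derivatives of $\ta$ enter only through $F$, that is,
through the normalization $W=0$ on the lower boundary. As in Yang's theorem,
smoothness of the boundaries and admissibility of the policy are hypotheses of
Corollary~\ref{cor:yang}. We do not claim that the reflecting policy is always
admissible. When the boundaries are bounded, it is the unique optimal confined
policy whether or not it satisfies \eqref{adm}.

\section*{Appendix}

We record three points at which \cite{Yang} needs correction.

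\medskip\noindent\textbf{1. The integrability hypotheses.}
Assumption 3.1 of \cite{Yang} requires $f_1,f_2\in L^2(\mathbf m)$, with $f_1>0$
nondecreasing and $f_2>0$ nonincreasing in $y$. The logarithmic gradient of the
density $\pi$ of $\mathbf m$ is prescribed there in terms of $\mu$ and $\sigma$, so
it depends on $z$ alone. Hence $\pi(z,y)=\pi(z,0)e^{c(z)y}$. If $c(z)\ge0$ then
$\int f_1^2\pi\,dy=\infty$, and if $c(z)\le0$ then $\int f_2^2\pi\,dy=\infty$. Read
literally, these hypotheses cannot all hold. We have made no use of them, and the
examples below satisfy Assumptions~\ref{as:data}--\ref{as:smooth}.

\medskip\noindent\textbf{2. Boundedness of the free boundaries.}
Take $\cL=\Delta$, $\alpha=1$, $f_1=f_2=1$, $M=2$ and $H=\kappa y$, where
$\kappa=(1-\tanh1)^{-1}>4$. Then $b=-a=1/\kappa$. The function
\[
V_0(y)=\kappa\Big(y-\frac{\sinh y}{\cosh1}\Big)\ \text{ for }|y|\le1,\qquad
V_0(y)=\operatorname{sign}y\ \text{ for }|y|\ge1
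\]
belongs to $\cW$, increases strictly on $[-1,1]$, and satisfies \eqref{vi}. It is
therefore the value of the game, and $\tb=-\ta=1$.

Let $\theta_a$ be the hitting time of the graph of $a$. Proposition 3.5 of
\cite{Yang} asserts that $V=-f_1$ on $\{y\le A\}$ if
$\E_x[I^0_{\theta_a}(H)+Me^{-\alpha\theta_a}]<-f_1(x)$ on that set. In our example
the expectation is $\kappa y+3e^{y-a}$, so the condition holds with $A=-4/\kappa$,
as does its counterpart at the upper boundary. Yet $\ta<A$. For this reason we have
not taken boundedness of $\ta,\tb$ from \cite{Yang}, and have included Step 3 in
the proof of Theorem~\ref{thm:ver}.

Here is a valid criterion under Assumptions~\ref{as:data} and \ref{as:sign}.
Suppose that $\mu_n$ and $(\sigma\sigma^T)_{nn}$ are bounded, and that
$g_1\le-\delta<0$ for $y\le-K$. Let $\phi=\varepsilon((y-y_0)^+)^3$. For small
$\varepsilon>0$, independent of $y_0$, we have $(\alpha-\cL)\phi\ge-\delta$. Choose
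$y_0$ with $\phi(-K)\ge2M$. Lemma~\ref{lem:ito}(i), applied to $u-\phi$ on
$\{y<-K,\ u>\phi\}$, shows that this set is empty. Hence $y_0\le\ta\le a$. In the
same way $\tb$ is bounded if $g_2\ge\delta$ for $y\ge K$.

\medskip\noindent\textbf{3. Continuity of $H$ does not give $W\in C^2$ for $n\ge3$.}
We perturb the preceding example by a classical function from potential theory.
Let $r=(z_1^2+z_2^2)^{1/2}$ and $\lambda(r)=\sqrt{\log(1/r)}$. Let $\varphi(z)$ be
$z_1z_2\lambda(r)$ times a smooth cutoff in $r$ which equals $1$ near $0$ and
vanishes for $r\ge\frac12$. As $r\to0$,
\[
\Delta\varphi=z_1z_2\big(\lambda''+5\lambda'/r\big)\to0,\qquad
\partial_{z_1}\partial_{z_2}\varphi=\lambda(r)+o(1),\qquad
|D^2\varphi|=O(\lambda(r)).
\]
Thus $\varphi\in\cW$ and $\Delta\varphi$ is bounded and continuous, but
$\varphi\notin C^2$. Take a nonzero $\chi\ge0$ in
$C_c^\infty((\frac12,\frac34))$ and set
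\[
V=V_0(y)+\varepsilon\varphi(z)\chi(y),\qquad
H=\kappa y+\varepsilon(1-\Delta)(\varphi\chi).
\]
For small $\varepsilon>0$, $H$ is continuous and strictly increasing in $y$, and
$a,b$ are unchanged. Also $|V|<1$ for $|y|<1$, and \eqref{vi} holds. So $V$ is the
value of the game, the free boundaries are the hyperplanes $y=\pm1$, and all the
monotonicity conditions of \cite[Assumption 3.1]{Yang} hold. However,
\[
W(z,y)=\int_{-1}^yV_0(s)\,ds+\varepsilon\varphi(z)\int_{-1}^y\chi(s)\,ds
\]
is not $C^2$. The last assertion of Theorem~\ref{thm:hjb} therefore needs a
condition on $H$ beyond continuity when $n\ge3$.

\end{document}
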